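# The Steiner Traveling Salesman Polyhedron with Few Terminals

Claude

*Autonomous unpublished manuscript*

**Abstract:** A Steiner tour of a graph is a closed walk through a prescribed set of terminals. We ask for how many terminals the polyhedron of Steiner tours has a description with bounded coefficients in every graph. The answer is seven. With at most seven terminals, the polyhedron is defined by nonnegativity, cut inequalities and an extension of the path inequalities of Cornuéjols, Fonlupt and Naddef. With eight terminals, facet coefficients can be exponential in the number of nodes. In fact every rational polytope is affinely isomorphic to the set of normalized supporting inequalities at some point of such a polyhedron.

## 1. Introduction

Let $G=(N,E)$ be a connected graph, possibly with parallel edges, and let $W\subseteq N$ be a set of $k\ge 3$ *terminals*. The other nodes are *optional*. A *Steiner tour* is a closed walk that visits every terminal. We identify it with the vector $x\in\mathbb R^E$ that counts how often each edge is used, and we set

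$$STSP(G,W)=\operatorname{conv}\{\text{Steiner tours}\}+\mathbb R^E_+ .$$

This full-dimensional polyhedron is the closure of the convex hull of the Steiner tours. When $W=N$ it is the graphical traveling salesman polyhedron $GTSP(G)$.

Cornuéjols, Fonlupt and Naddef [4] found the path, wheelbarrow and bicycle facets of $GTSP(G)$. They also gave an algorithm for shortest Steiner tours in series-parallel graphs, and noted that they had no description of the corresponding polyhedron. We connect these two parts of their paper by leaving the graph arbitrary and bounding the number of terminals.

For fixed $k$, optimization is easy. Let $K_W$ be the complete graph on $W$. For lengths $l\ge0$ on $E$, let $d_l$ give each edge of $K_W$ the distance in $G$ between its ends. Then

(1.1) $lx\ge b$ is valid for $STSP(G,W)$ if and only if $l\ge0$ and every Hamilton cycle of $K_W$ has $d_l$-length at least $b$.

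One might therefore expect the facets of $STSP(G,W)$ to be simple modifications of the finitely many facets of $GTSP(K_W)$. We show that this is so for $k\le7$ and fails for every $k\ge8$.

The closest earlier results are the following. For $k\le5$, nonnegativity and the *cut inequalities*

(1.2) $x(\delta(U))\ge2$ for all $U\subseteq N$ with $\emptyset\ne U\cap W\ne W$

suffice. This follows from the parsimonious property of Goemans and Bertsimas [9], since the subtour relaxation is exact on at most five nodes. Conforti and Kaibel [3] studied the dominant of the cuts in (1.2). They described it for $k\le 5$ and proved that its coefficients are bounded for *every* fixed $k$. Baïou and Mahjoub [1] described, for series-parallel graphs, the polytope of Steiner tours that repeat no node. Integer formulations with additional variables are given in [13].

In Section 2 we extend the path inequalities to optional nodes. For complete graphs and any $k$, we show that the extensions are exactly the facets that restrict to a path inequality on the terminals.

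In Section 3 we prove that these inequalities, together with nonnegativity and (1.2), define $STSP(G,W)$ for every $G$ when $k\le7$. Membership is then decided by at most 63 minimum cut computations. The proof uses the description of the seven-node traveling salesman polytope [2] and the locking theorem of Karzanov and Lomonosov [12].

In Section 4 we show that, when $k\ge8$, the supporting inequalities at a point can reproduce any rational polytope. It follows that coefficients can be exponential, and that the minimum cut values no longer determine membership.

Throughout, $\delta(U)$ is the set of edges with exactly one end in $U$, and $x(F)=\sum_{e\in F}x_e$. For $\emptyset\neq S\subsetneq W$, we write $\delta_S$ for the incidence vector of the cut of $K_W$ with shore $S$, and

$$\lambda_x(S)=\min\{x(\delta(U)) : U\subseteq N,\ U\cap W=S\}.$$

A *metric* may vanish on distinct nodes. Two subsets $S,S'$ of $W$ *cross* if $S\cap S'$, $S-S'$, $S'-S$ and $W-(S\cup S')$ are all nonempty. This is unaffected by complementing either set. A family is *3-cross-free* if no three of its members cross pairwise.

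## 2. Steiner Path Inequalities

A *path configuration* on $W$ consists of

(2.1) an odd integer $p\ge3$ and integers $n_1,\dots,n_p\ge2$,

(2.2) a partition of $W$ into nonempty sets $B^i_j$ ($1\le i\le p$, $1\le j\le n_i$) and two sets $A,Z$, which may be empty.

This covers the paths, wheelbarrows and bicycles of $K_W$, according as two, one or none of $A,Z$ are nonempty.

Put $\beta_0=0$ and $\beta_i=1/(n_i-1)$. Give each terminal a *position*: $(i,(j-1)\beta_i)$ if it is in $B^i_j$, $(0,0)$ if it is in $A$, and $(0,1)$ if it is in $Z$. The second coordinate is the *height*. Let $0=h_0<\dots<h_m=1$ be the heights that occur.

An *extension* gives each optional node an arbitrary position $(i,h_j)$ with $0\le i\le p$ and $0\le j\le m$. For nodes $v,w$ in positions $(i,h)$ and $(i',h')$, define

$$f(vw)=\begin{cases}|h-h'| & \text{if } i=i',\\ |h-h'|+\beta_i+\beta_{i'} & \text{if } i\ne i'.\end{cases}$$

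The *Steiner path inequality* of the extension is

$$\sum_{e\in E}f(e)x_e\ \ge\ a,\qquad\text{where } a=p+1+2\sum_{i=1}^p\beta_i. \tag{2.3}$$

On $K_W$ this is the inequality of [4], which we call the *path inequality* of the configuration. It is valid for $GTSP(K_W)$ and defines a facet [4, Theorems 3.1, 3.2, 3.4 and 3.5].

If all $n_i=2$, an extension merely distributes the optional nodes among $A$, $Z$ and the sets $B^i_j$. Otherwise there are more positions. For $(n_1,n_2,n_3)=(2,2,3)$, the additional ones are $(0,\frac12)$, $(1,\frac12)$ and $(2,\frac12)$.

We use the familiar form with handles and teeth (see [6]). Let $T_i^*$ be the set of nodes with first coordinate $i$, and $H^*_j$ the set of nodes of height less than $h_j$. Then

$$fx=\sum_{j=1}^m(h_j-h_{j-1})\,x(\delta(H_j^*))+\sum_{i=1}^p\beta_i\,x(\delta(T_i^*)). \tag{2.4}$$

The sets $H_j=H_j^*\cap W$ are the *handles*, and the sets $T_i=T_i^*\cap W$ for $i\ge 1$ are the *teeth*. Any nested sets $H^*_j$ and disjoint sets $T^*_i$ with these traces on $W$ come from an extension.

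**Theorem 2.1** Steiner path inequalities are valid for $STSP(G,W)$.

*Proof:* The function $f$ is a metric on $N$. So a Steiner tour is at least as long as a Hamilton cycle of $K_W$ obtained from it by shortcuts, and that cycle has length at least $a$. ■

**Lemma 2.2** Fix a path configuration and $x\ge0$. The minimum of $fx$ over all extensions is

$$\sum_{j=1}^m(h_j-h_{j-1})\lambda_x(H_j)+\sum_{i=1}^p\beta_i\lambda_x(T_i). \tag{2.5}$$

*Proof:* By (2.4) this is a lower bound. For each handle or tooth, take an inclusionwise minimal set attaining its value $\lambda_x$. Let $U,U'$ be the sets chosen for $S,S'$.

If $S\subseteq S'$, then $U\cap U'$ and $U\cup U'$ have traces $S$ and $S'$. Their cuts have total capacity at most $x(\delta(U))+x(\delta(U'))$, so both are minimum, and $U\subseteq U'$. If $S\cap S'=\emptyset$, the same argument with $U-U'$ and $U'-U$ gives $U\cap U'=\emptyset$. Hence the chosen sets define an extension. ■

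The next result is the locking theorem. A short proof is given in [7].

**Theorem 2.3** (Karzanov and Lomonosov [12]) Let $x\in\mathbb R^E_+$, and let $\mathcal F$ be a 3-cross-free family of nonempty proper subsets of $W$. There are nonnegative weights on the paths of $G$ between terminals such that

(i) the paths through each edge $e$ have total weight at most $x_e$,

(ii) for each $S\in\mathcal F$, the paths with exactly one end in $S$ have total weight $\lambda_x(S)$.

**Lemma 2.4** Let $\mathcal F$ be 3-cross-free, let $l\ge0$, and suppose $d_l\ge\sum_{S\in\mathcal F}\mu_S\delta_S$ with $\mu\ge0$. Then $lx\ge\sum_{S\in\mathcal F}\mu_S\lambda_x(S)$ for every $x\ge0$.

*Proof:* By (i), $lx$ is at least the weighted sum of the lengths of the paths in Theorem 2.3. The length of a path is at least the sum of $\mu_S$ over the sets $S$ that separate its ends. Now apply (ii). ■

The following lemma supplies the tours for both of our constructions of facets. If $R$ is a walk between terminals $u$ and $w$, and $c$ is defined on $K_W$, put $c[R]=c(uw)$, with $c[R]=0$ when $u=w$.

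**Lemma 2.5** Suppose that $G$ contains $K_W$ and that $cy\ge b$, with $b>0$, defines a facet of $GTSP(K_W)$. Let $\mathcal R$ be a finite family of walks between terminals.

(a) There is a list of $\binom k2+|\mathcal R|$ Steiner tours such that $l\in\mathbb R^E$ gives all of them length $b$ if and only if

(2.6) $l=c$ on $K_W$, and every $R\in\mathcal R$ has $l$-length $c[R]$.

(b) If $lx\ge b$ is valid for $STSP(G,W)$ and $l=c$ on $K_W$, then $d_l=c$.

*Proof:* Take $\binom k2$ linearly independent tours of $K_W$ of $c$-length $b$. Together they use every edge of $K_W$. For each $R\in\mathcal R$, choose one of them that uses the edge joining the ends of $R$, and form a new tour by replacing one copy of that edge by $R$. If $R$ is closed, insert it into any of them. The old and new tours prove (a).

In (b) we have $d_l\le c$. If the inequality were strict on some edge, one of the old tours could be shortened below $b$. ■

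**Theorem 2.6** Let $G$ be complete, and fix a path configuration on $W$. Its Steiner path inequalities define facets of $STSP(G,W)$. No other facet inequality has the same right-hand side and the same coefficients on $K_W$.

*Proof:* Fix an extension $f$. Let $\mathcal R$ consist of the walks between terminals that have at most three edges and are shortest for $f$. By Lemma 2.5(a), it suffices to show that $l=f$ is the only solution of (2.6). In each tooth $T_r$, choose terminals $s_r$ and $t_r$ of heights 0 and 1.

Let $v$ be an optional node in position $(i,h)$, and let $u$ be a terminal of height $h$ that lies in a tooth. If $i\ne0$, put $s=s_i$ and $t=t_i$. If $i=0$, put $s=s_r$ and $t=t_{r'}$, where $T_r$ and $T_{r'}$ are distinct teeth not containing $u$. The walks $uvs$, $uvt$ and $svt$ are in $\mathcal R$, and their three equations determine $l(vs)$ and $l(vt)$. When $i=0$, all walks $s_rvt_{r'}$ with $r\ne r'$ are in $\mathcal R$. Since $p\ge3$, they determine $l(vs_r)$ and $l(vt_r)$ for every $r$.

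Now consider any edge $vw$, with $v$ no higher than $w$. Choose $r$ and $r'$ so that $v\in T_r^*$ and $w\in T_{r'}^*$ whenever the respective node has nonzero first coordinate. Take $r\ne r'$ unless equality is forced. The walk $s_rvwt_{r'}$, with immediate repetitions omitted, is in $\mathcal R$. Its equation determines $l(vw)$. Hence $l=f$.

For the second assertion, let $lx\ge a$ be such a facet inequality and let $x$ lie in the relative interior of its facet. By Lemma 2.5(b), $d_l$ is the coefficient vector of the path inequality. The handles are nested and the teeth are disjoint, so together they are 3-cross-free. Lemmas 2.4 and 2.2 give an extension $f$ with $fx\le lx=a$. Since $fx\ge a$ is valid, it defines the same facet. ■

## 3. A Complete Description for Seven Terminals

We start from the following theorem.

**Theorem 3.1** (Boyd and Cunningham [2]) For $k\le7$, the convex hull of the Hamilton cycles of $K_W$ is defined by the degree equations, nonnegativity, the cut inequalities with $2\le|S|\le k-2$, and the path inequalities of $K_W$.

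In [2] these path inequalities are called comb and envelope inequalities. We now list them. For a Hamilton cycle, write $\partial S$ for the number of its edges that leave $S$.

There are no path configurations for $k\le5$. A configuration on six nodes will be called a *prism*. It has three disjoint pairs $11',22',33'$, called *rungs*, and two *sides* $\{1,2,3\}$ and $\{1',2',3'\}$. The rungs are the teeth, and either side is the handle $H$. The inequality reads

$$\partial H+\partial T_1+\partial T_2+\partial T_3\ge10. \tag{3.1}$$

For $k=7$ there are three types.

* Type I is a prism with the seventh node in $A$ or $Z$.
* Type II is a prism with the seventh node added to a set $B^i_j$. The two nodes of that set are *twins*.
* Type III has $(n_1,n_2,n_3)=(2,2,3)$.

Types I and II have the inequality (3.1). For type III, twice the inequality is

$$\partial H_1+\partial H_2+2\,\partial T_1+2\,\partial T_2+\partial T_3\ge18. \tag{3.2}$$

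A *diagonal* of a prism is one of the six edges between the sides that are not rungs. A cycle through the six nodes *fits* the prism if it satisfies (3.1) with equality. A rung contributes 2 to (3.1) if it is used and 4 otherwise. So exactly nine cycles fit:

* Six *diagonal cycles* use all three rungs and exactly one diagonal, which determines the cycle. For the diagonal $12'$ the cycle is $(1',1,2',2,3,3')$.
* Three cycles use two rungs and no diagonal, one for each omitted rung.

Each rung lies on all six diagonal cycles, and every other edge lies on at most two of them.

For the next two lemmas, let $k\le7$ and let $\mathcal C$ be a set of Hamilton cycles of $K_W$ that together use every edge. (Faces with this property are studied in [15].) An inequality is *tight* if every cycle of $\mathcal C$ satisfies it with equality. A prism on six terminals is *admissible* if every cycle of $\mathcal C$ fits it once the seventh terminal, if there is one, is skipped. Since every diagonal lies on a cycle of $\mathcal C$,

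(3.3) all six diagonal cycles of an admissible prism arise from $\mathcal C$ in this way.

**Lemma 3.2**

(a) A tight path inequality on seven nodes yields an admissible prism when we delete the seventh node (type I), either twin (type II), or any node of $T_3$ (type III).

(b) Two admissible prisms on the same six nodes are equal.

(c) Let $\Pi$ and $\Pi'$ be admissible prisms on $W-z$ and $W-z'$, with $z\ne z'$. The two rungs of $\Pi$ that avoid $z'$ are rungs of $\Pi'$, and both prisms split these four nodes into sides in the same way.

*Proof:* (a) For types I and II, skipping a node does not increase the left side of (3.1), so equality is preserved.

For type III, let $T_1=\{1,1'\}$, $T_2=\{2,2'\}$ and $T_3=\{w_1,w_2,w_3\}$, each listed by increasing height. The prism in question has the lower nodes of its three rungs on one side. Take a cycle of $\mathcal C$.

If $\partial T_3=2$, the two type II inequalities with these teeth and with handles $H_1$ and $H_2$ have left sides summing to 20. Both hold with equality, and the claim follows as for type II.

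If $\partial T_3\ge4$, the two even numbers $\partial H_j+\partial T_1+\partial T_2$ sum to at most 14, so one of them is 6. By symmetry assume $j=1$. The cycle is then $(1,w_1,2,2',w_2,w_3,1')$ or $(1,w_1,2,2',w_3,w_2,1')$. In both cases, skipping $w_1$ leaves a diagonal cycle, and skipping $w_2$ or $w_3$ leaves a fitting cycle with two rungs.

(b) Each rung of the second prism is missed by only one cycle that fits that prism. By (3.3) it therefore lies on at least five diagonal cycles of the first prism. So the rungs agree. If the sides differed, we could take $\{1,2,3\}$ as a side of the first prism and $\{1,2,3'\}$ as a side of the second. But then $(1',1,2',2,3,3')$ would use three diagonals of the second.

(c) Name the nodes so that $\Pi$ has rungs $11',22',z'w$ and sides $\{1,2,z'\}$, $\{1',2',w\}$. Skip both $z$ and $z'$ in the cycles of $\mathcal C$. By (3.3), the resulting cycles on $\{1,1',2,2',w\}$ include all four cycles that contain $11'$ and $22'$.

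A rung of $\Pi'$ that avoids $z$ is missed by at most one resulting cycle, so it lies on at least three of these four. Any edge other than $11'$ and $22'$ lies on at most two. Hence the rungs of $\Pi'$ are $11'$, $22'$ and $zw$.

Suppose that $\Pi'$ puts 1 and 2 on different sides. By symmetry, assume its sides are $\{1,2',z\}$ and $\{1',2,w\}$. Then $1w$ is a diagonal of both prisms. Take a cycle of $\mathcal C$ through $1w$ and skip $z$ and $z'$. According to $\Pi$ the result is $(1',1,w,2,2')$. According to $\Pi'$ it is $(1',1,w,2',2)$. This is a contradiction. ■

**Lemma 3.3** The shores of the tight cut inequalities, together with the handles and teeth of the tight path inequalities, form a 3-cross-free family.

*Proof:* Two tight shores $S,S'$ do not cross. Otherwise no cycle of $\mathcal C$ would use an edge between $S-S'$ and $S'-S$ [4, Lemma 4.8]. So we may assume that some path inequality is tight, and hence that some prism is admissible. Singletons cross nothing. After complementing, we need only consider tight shores $S$ with two or three nodes.

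The trace of $S$ on an admissible prism is consecutive on all six diagonal cycles. A triple that is consecutive on a diagonal cycle consists of a rung and one more node, say $\{1,1',2\}$. This triple is not consecutive on $(1',1,2',2,3,3')$. Therefore

(3.4) the trace of $S$ on an admissible prism is a single node or a rung.

*Case 1: exactly one prism is admissible.* If $k=6$, the sets to consider are the three rungs and one handle, and we are done.

Let $k=7$, and let $z$ be the omitted node. By Lemma 3.2(a), every tight path inequality has type I. Up to complements, its handle is $H$ or $H\cup\{z\}$ for a fixed side $H$. No two handles cross, nor do two rungs or two tight shores. So three pairwise crossing sets would be a handle $H'$, a rung and a tight shore $S$.

By (3.4), a tight shore that crosses a rung has the form $\{z,v\}$. The edge $zv$ then lies on every cycle of $\mathcal C$, and it leaves $H'$ because $S$ crosses $H'$. Take a cycle of $\mathcal C$ through a diagonal, and let $r\le3$ be the number of rungs it uses. We have $\partial H'\ge r+2$, whereas equality in (3.1) gives $\partial H'=2r-2$. This is impossible.

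*Case 2: two prisms are admissible.* By Lemma 3.2(b), they omit different nodes $z$ and $z'$. Use the notation from the proof of Lemma 3.2(c), and put $Q=\{w,z,z'\}$.

No admissible prism omits a node outside $Q$, since by Lemma 3.2(c) it would have both $zw$ and $z'w$ as rungs. Therefore every admissible prism has the rungs $11'$ and $22'$, with 1 and 2 on the same side. By Lemma 3.2(a), every tight path inequality has the teeth $\{1,1'\}$ and $\{2,2'\}$ and a third tooth inside $Q$. Up to complements, each of its handles consists of $\{1,2\}$ and a subset of $Q$. Applying (3.4) to both prisms shows that every tight shore is $\{1,1'\}$, $\{2,2'\}$ or a subset of $Q$.

Take a cycle of $\mathcal C$ through $12'$. It contains $11'$ and $22'$ when $z$ is skipped, and also when $z'$ is skipped. So it contains these two edges itself, and has the form $(1',1,2',2,q_1,q_2,q_3)$.

This cycle has at least three, hence at least four, edges leaving each handle. Equality in (3.1) or (3.2) forces $\partial H=4$ for each handle and $\partial T=2$ for each tooth. So each handle consists of $\{1,2\}$ and an initial segment of $q_1,q_2,q_3$. Each tooth or tight shore is one of

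$$\{1,1'\},\quad\{2,2'\},\quad\{q_1,q_2\},\quad\{q_2,q_3\},\quad Q.$$

The handles are nested. Among the five listed sets only $\{q_1,q_2\}$ and $\{q_2,q_3\}$ cross, and no handle splits both. ■

**Theorem 3.4** For every connected graph $G$ and $3\le k\le7$, the polyhedron $STSP(G,W)$ is defined by nonnegativity, the cut inequalities (1.2) and the Steiner path inequalities (2.3).

*Proof:* These inequalities are valid. Conversely, let $x$ satisfy them, let $l\ge0$, and let $b$ be the minimum $l$-length of a Steiner tour. We must show that $lx\ge b$.

Among the vectors $c$ with $0\le c\le d_l$ for which $cy\ge b$ is valid for $GTSP(K_W)$, choose one with minimum coordinate sum. It is a metric, since passing to shortest path distances preserves validity.

Every edge $e$ of $K_W$ lies on a tour of $c$-length $b$. If $c(e)>0$, this holds because $c(e)$ cannot be decreased. If $c(e)=0$, add $e$ twice to an optimal tour. Such a tour can be shortcut to a Hamilton cycle that still contains $e$. So the set $\mathcal C$ of Hamilton cycles of $c$-length $b$ uses every edge.

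Now minimize $c$ over the system of Theorem 3.1 and apply duality. By complementary slackness the nonnegativity constraints have zero multipliers. Thus

$$c=\sum_{v\in W}\pi_v\delta_{\{v\}}+\sum_g\mu_g\,g,\qquad b=2\sum_{v\in W}\pi_v+\sum_g\mu_g\,a_g, \tag{3.5}$$

where $gy\ge a_g$ ranges over the tight cut and path inequalities of Theorem 3.1, and $\mu\ge0$. Let $\mathcal F$ be the family of their shores, handles and teeth. It is 3-cross-free by Lemma 3.3, and its members have between 2 and $k-2$ nodes.

We claim that $\pi_v\ge0$ for every $v$. Replace each member of $\mathcal F$ that contains $v$ by its complement. Two distinct maximal members that intersect must then cross.

Suppose that every two nodes of $W-v$ lie in a common member. Take a maximal member $X$, a node $u\in X$, and a node $w\notin X$ other than $v$. Take a maximal member $Y\supseteq\{u,w\}$, a node $u'\in X-Y$, and a maximal member $Y'\supseteq\{u',w\}$. Then $X,Y,Y'$ cross pairwise, a contradiction.

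So some two nodes $u,w$ of $W-v$ lie in no common member. In (3.5), only the term $\pi_v\delta_{\{v\}}$ contributes to $c(uv)+c(vw)-c(uw)$. This quantity equals $2\pi_v$, and it is nonnegative because $c$ is a metric. The claim follows.

By (2.4), equation (3.5) now expresses $c$ as a nonnegative combination of cuts, whose shores are singletons or members of $\mathcal F$. This larger family is still 3-cross-free. Since $d_l\ge c$, Lemma 2.4 gives

$$lx\ \ge\ \sum_{v\in W}\pi_v\lambda_x(\{v\})+\sum_g\mu_g\,\Phi_g(x).$$

Here $\Phi_g(x)$ is $\lambda_x(S)$ for a cut inequality with shore $S$, and is the expression (2.5) for a path inequality. By (1.2), (2.3) and Lemma 2.2, we have $\lambda_x(\{v\})\ge2$ and $\Phi_g(x)\ge a_g$. Hence $lx\ge b$. ■

**Corollary 3.5** Let $k\le7$. Then $STSP(G,W)$ has $O(12^{|N|})$ facets, each with an integral inequality whose left side has coefficients between 0 and 6. For $x\ge0$, membership is determined by the values $\lambda_x(S)$, and separation takes at most 63 minimum cut computations.

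*Proof:* There are boundedly many configurations, each with at most 12 positions. The coefficients are read from (3.1) and (3.2). The last sentence follows from Lemma 2.2, since $W$ has $2^{k-1}-1$ partitions into two nonempty sets. ■

**Remark 3.6** When $G$ is complete, every inequality in Theorem 3.4 defines a facet. For (2.3) this is Theorem 2.6. The others already define facets of the smaller full-dimensional polyhedron $GTSP(G)$ [4, Theorems 2.3 and 2.4]. For sparse graphs some inequalities may be redundant.

## 4. Eight Terminals

Karzanov [11] proved that a rational metric has infinitely many primitive extensions exactly when its tight span has dimension at least three. By a theorem of Dress [5], this happens when some six points have a unique longest perfect matching. These results suggested the construction below, although the proof does not use them.

Let $W=\{0,1,\dots,7\}$, with arithmetic modulo 8. Let $\rho(i,j)\in\{1,2,3,4\}$ be the cyclic distance, and put

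$$c(ij)=6-\rho(i,j).$$

Up to relabeling, $cy\ge22$ is the smallest crown inequality of Naddef and Rinaldi [14]. We include a proof of the fact that we need.

**Lemma 4.1** The function $c$ is a metric, and $cy\ge22$ defines a facet of $GTSP(K_W)$.

*Proof:* Two adjacent edges have total length at least 5, so $c$ is a metric. Every closed walk has even length, since $c(ij)\equiv i-j \pmod 2$. A Hamilton cycle of length at most 20 would consist of the four edges with $\rho=4$ and a perfect matching of edges with $\rho=3$. Both such matchings are invariant under $i\mapsto i+4$, so the union would be two 4-cycles. Hence the inequality is valid.

The following cycles and their rotations have length 22:

$$C_1=(0,3,6,1,5,2,7,4),\quad C_2=(0,4,7,3,6,2,5,1),\quad C_3=(0,6,3,7,2,5,1,4).$$

Suppose that $g$ gives length 22 to all tours of $c$-length 22. Put $\sigma_i=g(i,i+3)$ and $\tau_i=g(i,i+4)=\tau_{i+4}$. In a rotation of $C_2$, the edge $(i,i+1)$ can be replaced by the two-edge path through $i+4$ or through $i+5$. Thus

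$$g(i,i+1)=\tau_i+\sigma_{i+1}=\sigma_{i+5}+\tau_{i+1}.$$

Comparing with the same equation for $i+4$ shows that all $\tau_i$ have a common value $\tau$ and that $\sigma_{i+4}=\sigma_i$. The rotations of $C_1$ then show that all $\sigma_i$ have a common value $\sigma$. From $C_1$ and $C_2$ we get $6\sigma+2\tau=4\sigma+5\tau=22$, so $\sigma=3$ and $\tau=2$. The rotations of $C_3$ give $g(i,i+2)=4$. Hence $g=c$. ■

We will join optional nodes to the terminals $0,\dots,5$, which we group into the *couples* $01$, $23$ and $45$. Consider four vectors indexed by these terminals.

| | 0 | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|---|
| $V_0$ | 1 | 4 | 3 | 2 | 3 | 2 |
| $V_1$ | 2 | 3 | 2 | 3 | 4 | 1 |
| $V_2$ | 3 | 2 | 3 | 2 | 3 | 2 |
| $V_3$ | 2 | 3 | 2 | 3 | 2 | 3 |

The *slack* of a vector $D$ at a pair $ij$ is $D(i)+D(j)-c(ij)$. Name the pairs $e_0=12$, $e_1=34$, $e_2=02$ and $e_3=35$. The table shows the following.

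(4.1) Each $V_r$ has nonnegative slack at every pair, and zero slack at the couples.

(4.2) The slack of $V_r$ at $e_s$ is 2 if $r=s$, and 0 otherwise.

(4.3) If $r$ and $s$ are consecutive modulo 4, then $V_s-V_r$ is $+1$ on one terminal of each couple and $-1$ on the other.

The vectors with zero slack at the couples form a three-dimensional affine space. By (4.2), each of them is a unique affine combination $\sum_r u_rV_r$, and its slack at $e_r$ is $2u_r$.

**Theorem 4.2** Fix $k\ge8$. Let $P=\{\xi\in[0,1]^m: M\xi=q\}$, where $(M,q)$ is an integer matrix with $\nu$ nonzero entries, and the absolute values in each row sum to at most $2^t$, with $t\ge1$. One can construct a graph $G$ with $k$ terminals and $O(m+\nu t)$ edges, and a positive rational point $x^*\in STSP(G,W)$, such that

$$L=\{l\in\mathbb R^E:\ lx\ge22\text{ is valid for }STSP(G,W),\ \ lx^*=22\}$$

is affinely isomorphic to $P$. The vertices of $P$ correspond to the facets through $x^*$. In particular, $x^*$ is a boundary point if and only if $P\ne\emptyset$.

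*Proof:* We first reduce to systems in $[0,1]$-valued variables whose equations have the forms

$$\xi_i=1\qquad\text{and}\qquad\xi_i+\xi_j=\xi_h. \tag{4.4}$$

Reductions of this kind are standard, see [10]. A variable equal to 1 makes the rows homogeneous. The equation $\xi+\xi=\xi$ provides a zero, and hence equations between two variables. The equation $\xi'+\xi'=\xi$ halves a variable. Divide each row by $2^t$ and expand its coefficients in binary. Add up the positive and the negative terms separately, and equate the two sums. All partial sums lie in $[0,1]$, and all new variables are affine functions of the old ones. This uses $O(m+\nu t)$ variables and equations. So we may assume that $P$ is given by (4.4).

Let $k=8$. Start with $K_W$, and join every optional node to the terminals $0,\dots,5$. For a vector $l$ and an optional node $v$, let $D_v(i)=l(vi)$. We will apply Lemma 2.5 to a family $\mathcal R$ with three kinds of walks.

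* For every optional node $v$, include $0v1$, $2v3$ and $4v5$. Their equations (2.6) say that $D_v$ is an affine combination $\sum_r u_r(v)V_r$.
* To *declare* $u_r(v)=0$, include the two-edge walk through $v$ between the ends of $e_r$.
* Let $r,s$ be consecutive modulo 4. A *link of type $r\to s$* from $v$ to $w$ is an edge $vw$ with three walks $ivwi'$. Here $ii'$ runs over the couples, ordered so that $(V_s-V_r)(i)=1$. The three equations say that $D_w=D_v+l(vw)(V_s-V_r)$. In other words, $u(w)$ arises from $u(v)$ by moving the amount $l(vw)$ from coordinate $r$ to coordinate $s$.

For each variable $\xi_i$, create a node $v_i$ and declare $u_1(v_i)=u_3(v_i)=0$. The variable is represented by $u_0(v_i)$. For an equation $\xi_i=1$, also declare $u_2(v_i)=0$.

For each equation $\xi_i+\xi_j=\xi_h$, create nodes $w,w',w''$ and declare

$$u_3(w)=u_0(w')=u_0(w'')=u_3(w'')=0.$$

Add the five links below. Writing $u(w)=(\alpha,\beta,\gamma,0)$, the declared zeros force the last two columns.

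| link | type | length | $u$ at the head |
|---|---|---|---|
| $w$ to $v_i$ | $1\to2$ | $\beta$ | $(\alpha,0,\beta+\gamma,0)$ |
| $w$ to $v_h$ | $1\to0$ | $\beta$ | $(\alpha+\beta,0,\gamma,0)$ |
| $w$ to $w'$ | $0\to3$ | $\alpha$ | $(0,\beta,\gamma,\alpha)$ |
| $w'$ to $w''$ | $3\to2$ | $\alpha$ | $(0,\beta,\alpha+\gamma,0)$ |
| $w''$ to $v_j$ | $1\to0$ | $\beta$ | $(\beta,0,\alpha+\gamma,0)$ |

Let $x^*$ be the average of the tours constructed in Lemma 2.5(a). They use every edge, so $x^*>0$. The set $L$ consists of the solutions $l$ of (2.6) for which $lx\ge22$ is valid.

Let $l\in L$. By Lemma 2.5(b) we have $d_l=c$. So every $D_v$ has nonnegative slacks, and $u(v)\ge0$. The numbers $\xi_i=u_0(v_i)$ therefore lie in $[0,1]$. The declared zeros and the table show that they satisfy (4.4), and that $l$ is an affine function of $\xi$.

Conversely, let $\xi\in P$, and define $l$ by the same formulas, with $(\alpha,\beta,\gamma)=(\xi_i,\xi_j,1-\xi_h)$. Then $l\ge0$ and (2.6) holds. Each $D_v$ is a convex combination of the $V_r$, so its slacks are nonnegative by (4.1). By (4.3), $|D_v(i)-D_w(i)|=l(vw)$ for each link $vw$ and each $i$.

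Consider a path between terminals $i$ and $j$ whose inner nodes are optional, the first of them being $v$. Its length is at least $D_v(i)+D_v(j)\ge c(ij)$. Since $c$ is a metric, it follows that $d_l=c$. By (1.1) and Lemma 4.1, $l\in L$. Thus $L$ and $P$ are affinely isomorphic.

For $k>8$, attach each further terminal by a pendant edge. This multiplies the polyhedron by a half-line $[2,\infty)$. Setting $x^*=3$ on these edges forces zero coefficients there and otherwise leaves $L$ unchanged.

Finally, $L$ is a face, possibly empty, of the polyhedron of all $l$ for which $lx\ge22$ is valid. By blocking theory [8], the vertices of that polyhedron are exactly the facet inequalities with right-hand side 22. Since $x^*>0$, every facet through $x^*$ has a positive right-hand side and can be scaled to this form. ■

Every rational polytope is affinely isomorphic to a set $P$ as in Theorem 4.2, after adding slack variables, translating and scaling. The theorem also reduces the feasibility of such linear systems, with the stated increase in size, to recognizing boundary points of $STSP(G,W)$ with eight terminals.

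The next two results show that the bounds of Corollary 3.5, and its membership criterion, fail for every $k\ge8$.

**Corollary 4.3** Let $k\ge8$, let $G$ be complete on $n\ge k+5$ nodes, and put $m=\lfloor (n-k-1)/4\rfloor$. Then $STSP(G,W)$ has a facet whose coefficients include $5,\frac12,\frac14,\dots,2^{-m}$. It has at least $(m+1)!$ facets.

*Proof:* Apply the construction directly to the system $\xi_0=1$ and $\xi_i+\xi_i=\xi_{i-1}$ for $1\le i\le m$. It gives a simple graph with $4m+1$ optional nodes. The system has exactly one solution, so $L$ is a single facet inequality, and it has the stated coefficients.

Attach any missing optional nodes by pendant edges with coefficient zero, obtaining a facet for a spanning subgraph $G'$ of $G$. Setting $x_e=0$ outside $G'$ in a description of $STSP(G,W)$ gives a description of $STSP(G',W)$. So some facet inequality of $STSP(G,W)$ restricts to ours.

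The nodes $v_0,\dots,v_m$ have distinct vectors $D_v$. Permuting them gives $(m+1)!$ distinct facets. ■

**Corollary 4.4** For every $k\ge8$, there are a graph with $k$ terminals and vectors $x,x'\ge0$ such that $\lambda_x=\lambda_{x'}$, $x\in STSP(G,W)$ and $x'\notin STSP(G,W)$.

*Proof:* By Corollary 4.3, take a facet $lx\ge22$ with more than $2^{2^k}$ distinct coefficients. Its hyperplane misses the origin. So it contains a positive point $x$ of the polyhedron at which distinct cuts have distinct capacities.

Near $x$, each value $\lambda(S)$ is the capacity of one fixed cut. A linear combination of these fewer than $2^k$ cut vectors takes at most $2^{2^k}$ values, so $l$ is not in their span. Choose a direction $\eta$ orthogonal to all of them with $l\eta<0$, and put $x'=x+\varepsilon\eta$ for small $\varepsilon>0$. ■

The graphs of this section contain $K_8$. We do not know whether a fixed number of terminals allows unbounded coefficients in planar graphs.
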